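\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\LAS}{\textsc{LeapsAndSlices}\xspace}
\newcommand{\LAB}{\textsc{LeapsAndBounds}\xspace}
\newcommand{\Batch}{\textsc{Batch}\xspace}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\fail}{fail}
\DeclareMathOperator{\price}{price}

\title{\LAS: The Time Needed to Configure\\ a Schedule of Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

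\begin{document}
\maketitle

\begin{abstract}
Algorithm configuration methods with runtime guarantees compete with the best single one of $n$ configurations. A schedule that divides its time among several configurations can be arbitrarily faster. We study how much solver time it takes to find a schedule that solves a $1-\delta$ fraction of the instances and whose expected runtime is at most $\alpha$ times the runtime $\opt$ of the best schedule. We show that there is a threshold at $\alpha=4$. For every $\alpha>4$ the time needed is $\widetilde\Theta(\opt\cdot n/\delta)$, the same order as for selecting one configuration. For every $\alpha<4$ it is larger by a power of $n$, even with unlimited computation between solver runs, and this power tends to zero as $\alpha$ approaches $4$. For $1<\alpha\le1.09$ the time needed is $\widetilde\Theta(\opt\cdot n^2/\delta)$. The algorithms need no runtime cap and no assumption on the tails of the runtimes or on their correlations.
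\end{abstract}

\section{Introduction}

Solvers for satisfiability, planning and theorem proving have many configurations, and measuring which of them suit an application can take years of CPU time. \citet{kleinberg2017} and \citet{weisz2018} asked how much of this work is necessary. In their model a configurator samples instances, runs configurations with timeouts of its choice, and pays for the time used. The \LAB algorithm of \citet{weisz2018} finds a nearly optimal one among $n$ configurations in time roughly proportional to $n/\delta$ times the optimal mean runtime, where $\delta$ is the fraction of instances that may be abandoned. Later methods adapt to easy problems, run in an anytime fashion, compete with a capped optimum, or maximize a utility \citep{weisz2019,kleinberg2019,weisz2020,graham2023,graham2026}.

All of these methods compete with a single configuration. This can be a weak benchmark for a user who wants instances solved quickly. Suppose that each of two configurations solves its own half of the instances in one second and never finishes on the other half. Both have infinite mean runtime, while trying them in turn takes $1.5$ seconds on average. For this reason many practical systems run \emph{schedules} of configurations \citep{gomes2001,hoos2014,seipp2015,bartek2024}.

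The theory of schedules has focused on other resources. \citet{sayag2006} and \citet{streeter2007} studied how to compute a schedule from a table of runtimes, and the latter also bound the number of training instances. Extending the work of \citet{feige2004} on min-sum set cover, \citet{streeter2007} showed that a greedy schedule is a $4$-approximation and that any smaller ratio is NP-hard. \citet{streeter2008} attain the ratio $4$ online, assuming integer runtimes and a known cap on which the regret depends. These results do not say how much solver time must be spent, relative to the runtime of the best schedule, to obtain the necessary part of the table. Query bounds for set cover \citep{indyk2018} concern a different objective and unit-cost queries.

This paper answers that question, up to logarithmic factors, for all ratios above $4$ and all ratios close to $1$. Our algorithm \LAS comes within a factor $4+\eps$ of the best schedule. Its time bound has the same dependence on $n$ and $\delta$ as that of \LAB, with the runtime of the best \emph{schedule} in place of the runtime of the best configuration. We then prove that every ratio below $4$ takes polynomially more solver time. Thus the constant $4$, known as a barrier for computation, is also a barrier for measurement, and unlimited computation does not remove it. Finally, we show that the ratio $1+\eps$, which is the usual goal for single configurations, takes time quadratic in $n$.

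Section~\ref{sec:problem} defines the problem and lists the bounds. Section~\ref{sec:alg} describes \LAS and Section~\ref{sec:analysis} analyzes it. Section~\ref{sec:improve} gives slower algorithms with better ratios, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conc} discusses what remains open.

\section{Problem Statement}
\label{sec:problem}

We use the model of \citet{weisz2018}. A problem consists of a set $\N$ of $n$ configurations, a distribution $\Gamma$ over instances, and runtimes $R(i,j)\in[\kappa_0,\infty]$, where $\kappa_0>0$ is known. Random seeds count as part of the instance. A configurator can draw instances from $\Gamma$, and it learns about them only by running configurations. Running $i$ on $j$ with timeout $\tau$ takes time $\min\{R(i,j),\tau\}$ and reveals $R(i,j)$ if it is at most $\tau$. The \emph{time} of a configurator is the total duration of its runs.

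An \emph{allocation} is a vector $x\in[0,\infty)^{\N}$, with size $|x|=\sum_i x_i$. It \emph{solves} $j$ if $x_i\ge R(i,j)$ for some $i$. A \emph{schedule} $S$ of length $|S|\in[0,\infty]$ is a coordinatewise nondecreasing path of allocations $x(t)$, $0\le t\le|S|$, with $x(0)=0$ and $|x(t)|-|x(s)|\le t-s$ for $s\le t$. A schedule may therefore pause and resume configurations freely. Let $T_S(j)$ be the first time at which $x(t)$ solves $j$, or $\infty$ if there is none. With $J\sim\Gamma$, put
\[
\cost(S)=\E\min\{T_S(J),|S|\},\qquad \fail(S)=\Pr(T_S(J)=\infty).
\]
Let $\opt_\gamma=\inf\{\cost(S):\fail(S)\le\gamma\}$ and $\opt=\opt_0$. Then $\kappa_0\le\opt_\gamma\le\opt$ for $\gamma<1$. Whenever a theorem uses one of these benchmarks, we assume that it is finite.

\begin{definition}[$(\alpha,\delta)$-optimality]
A schedule $S$ is $(\alpha,\delta)$-optimal if $\fail(S)\le\delta$ and $\cost(S)\le\alpha\,\opt$.
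\end{definition}

If only schedules that run one configuration are allowed and $\alpha=1+\eps$, this is the criterion of \citet{kleinberg2017}. Our two main algorithms compete with the smaller benchmark $\opt_{\delta/2}$, as \citet{weisz2019} do for single configurations.

A \emph{slice} $(i,\tau)$ runs $i$ from scratch with timeout $\tau$. A list of slices is a schedule, with $x_i(t)$ the longest run of $i$ up to time $t$. For a set or list $F$ of slices, $|F|$ denotes the sum of the timeouts.

Table~\ref{tab} lists our results. The notation $\tO$ hides factors polylogarithmic in $n$, $1/\eps$, $1/\delta$, the inverse error probability $1/\zeta$, and the ratio of the benchmark to $\kappa_0$. Our configurators never resume a run, while the lower bounds also hold for configurators that do.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Ratio & Lower bound & Upper bound\\
\midrule
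$\alpha>4$ & $n$ (Lemma~\ref{lem:linear}) & $n$ (Theorem~\ref{thm:four})\\
$\alpha<4$ & $n^{1+\gamma(\alpha)}$, $\gamma(\alpha)>0$ (Theorem~\ref{thm:threshold}) & $n^{1+1/L}$ if $\alpha>4-1/L$ (Theorem~\ref{thm:between})\\
$1<\alpha\le2.91$ & $n^{4/3-o(1)}$ (Theorem~\ref{thm:threshold}) & $n^2$ (Theorem~\ref{thm:one})\\
$1<\alpha\le1.09$ & $n^2$ (Theorem~\ref{thm:quadratic}) & $n^2$ (Theorem~\ref{thm:one})\\
\bottomrule
\end{tabular}
\caption{Time needed to find an $(\alpha,\delta)$-optimal schedule for fixed $\alpha$, in units of $\opt/\delta$ and up to logarithmic factors. The lower bounds hold for all $\delta\le\delta_0(\alpha)$. The bound $n^{1+1/L}$ is for fixed $\delta$ and a fixed integer $L\ge2$.}
\label{tab}
\end{table}

\section{Algorithm}
\label{sec:alg}

A good schedule may use about $n$ slices, so choosing it without overfitting takes about $n$ training instances. Running all configurations on all of them with a common timeout takes time quadratic in $n$. The way out is that a stretch of length $\theta$ holds only $\theta/\tau$ slices of length $\tau$. These can be chosen from about $\theta/\tau$ instances, on which it suffices to run each configuration for time $\tau$. The total is about $n\theta$, whatever $\tau$ is.

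\LAS (Algorithm~\ref{alg:main}) builds a list of slices in phases. As in \LAB, it maintains a guess $\theta$ that starts low and grows geometrically. Here $\theta$ estimates the time that must now be spent per additional instance solved. The subroutine \Batch (Algorithm~\ref{alg:batch}) looks for slices $(i,\tau)$ that solve at least a $\tau/\theta$ fraction of the remaining instances. If it finds little, the guess is raised. The selection rule is the greedy rule of \citet{streeter2007} with a threshold in place of a maximum \citep[cf.][]{badanidiyuru2014}, and the use of small samples follows element sampling for set cover \citep{demaine2014}. The point of the algorithm is to match each sample size to a timeout.

\begin{algorithm}[t]
\caption{\LAS}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Inputs:} $\N$, $\Gamma$, $\kappa_0$, precision $\eps\in(0,1]$, and $\delta,\zeta\in(0,1)$
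\State \textbf{Initialize:} $\eta\gets\eps/100$, $\theta\gets\kappa_0$, $S\gets$ empty list
\For{$k=1,2,\dots$}
  \State $\ell\gets\log\big(24n^2k(k+1)/(\eta\zeta)\big)$
  \State Run $S$ on $b=\lceil2\ell/(\eta^2\delta)\rceil$ fresh instances; let $\hat u$ be the fraction unsolved
  \State \textbf{if} $\hat u\le(1-2\eta)\delta$ \textbf{then return} $S$
  \State $(B,\hat g)\gets\Batch(S,\theta,\eta,\ell)$ and append $B$ to $S$
  \State \textbf{if} $\hat g<\eta$ \textbf{then} $\theta\gets(1+\eta)\theta$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{The \Batch subroutine}\label{alg:batch}
\begin{algorithmic}[1]
\State \textbf{Inputs:} list $S$, guess $\theta$, parameters $\eta,\ell$
\State \textbf{Initialize:} $B\gets$ empty list, $\hat g\gets0$, $\tau_0\gets\eta\theta/n$, $D\gets\lceil\log_2(n/\eta)\rceil$
\For{$h=0,\dots,D$}
  \State $\tau_h\gets2^h\tau_0$ and $b_h\gets\lceil8\ell\theta/(\eta^2\tau_h)\rceil$
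  \State $\A_h\gets\{(i,\tau): i\in\N,\ \tau\text{ a multiple of }\tau_0,\ \tau_h/2<\tau\le\tau_h\}$
  \State Run $S$ on fresh instances until it has failed on $b_h$ of them; call these $\J_h$
  \State On each instance of $\J_h$, run $B$, and run every configuration with timeout $\tau_h$
  \For{$(i,\tau)\in\A_h$}
    \State $p\gets$ fraction of $\J_h$ solved by $(i,\tau)$ and not by the current $B$
    \State \textbf{if} $p\ge\tau/\theta$ \textbf{then} append $(i,\tau)$ to $B$ and set $\hat g\gets\hat g+p$
  \EndFor
\EndFor
\State \Return $(B,\hat g)$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
\label{sec:analysis}

We first show that the estimates are accurate with high probability. We then show that $\theta$ never exceeds about twice a quantile of the runtime of any competing schedule. Both the ratio and the time bound follow from this.

\subsection{Notation}

Let $S_k$ and $\theta_k$ be the values at the start of phase $k$, and let $u_k=\fail(S_k)$. Let $\Gamma_k$ be $\Gamma$ conditioned on the failure of $S_k$. Within a call of \Batch, let $B_h$ be the slices selected from $\A_h$, and let $\hat g_h$ be their contribution to $\hat g$. For $F\subseteq\A_h$, let $f_h(F)$ be the $\Gamma_k$-probability that an instance is solved by $F$ and by none of $B_0,\dots,B_{h-1}$. Let $\hat f_h(F)$ be the corresponding fraction of $\J_h$. The selection rule gives
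\begin{equation}\label{eq:select}
\hat f_h(B_h)=\hat g_h\ge|B_h|/\theta_k .
\end{equation}
We write $\omega=(1+\eta)/(1-\eta)$.

\subsection{Good events}

Let $E$ be the event that the following statements hold for every step that the algorithm executes.
\begin{enumerate}
\item[(E1)] In phase $k$, $|\hat u-u_k|\le\eta(u_k+\delta)$.
\item[(E2)] For all $h$ and $F\subseteq\A_h$, $|\hat f_h(F)-f_h(F)|\le\eta f_h(F)+\eta|F|/\theta_k$.
\item[(E3)] Computing $\hat u$ takes time at most $2b\cost(S_k)+2\ell|S_k|$. Collecting $\J_h$ takes time at most $10b_h\cost(S_k)/u_k+2\ell|S_k|$.
\end{enumerate}
By (E1),
\begin{equation}\label{eq:test}
u_k\le\delta\ \text{ if phase $k$ returns},\qquad u_k\ge(1-4\eta)\delta\ \text{ if it calls \Batch}.
\end{equation}

\begin{lemma}\label{lem:good}
$\Pr(E)\ge1-\zeta$.
\end{lemma}
\begin{proof}
We apply the Bernstein bound (Lemma~\ref{lem:bernstein} in Appendix~\ref{app:bernstein}) to each fresh sample, conditionally on a past in which no statement has failed. Statement (E1) and the first part of (E3) each fail with probability at most $2e^{-\ell}$.

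Consider the first $\lceil4b_h/u_k\rceil$ instances of the stream from which $\J_h$ is collected. Except with probability $4e^{-\ell}$, at least $2b_h-4\ell\ge b_h$ of them are unsolved, and running $S_k$ on all of them takes no longer than (E3) allows.

A set $F\subseteq\A_h$ of $d\ge1$ slices has $|F|\ge d\tau_h/2$, so it violates (E2) with probability at most $2e^{-2d\ell}$. Since $|\A_h|\le2n^2/\eta\le e^\ell$, where $|\A_h|$ here counts slices, there are at most $e^{d\ell}$ such sets. The sum over $d$ is at most $4e^{-\ell}$.

Phase $k$ thus contributes at most $12(D+1)e^{-\ell}\le\zeta/(k(k+1))$, and these terms sum to $\zeta$.
\end{proof}

\subsection{Guarantees for algorithm \Batch}

\begin{lemma}\label{lem:batch}
Assume $E$. Let \Batch return $(B,\hat g)$ in phase $k$, and let $g$ be the $\Gamma_k$-probability that $B$ solves an instance. Then
\begin{enumerate}
\item[(a)] $|B|/\theta_k\le\hat g\le\omega g$;
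\item[(b)] every allocation $x$ solves an instance from $\Gamma_k$ with probability at most $\omega(\hat g+\eta+|x|/\theta_k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:select} and (E2), $\hat g_h\le(1+\eta)f_h(B_h)+\eta\hat g_h$. Since $g=\sum_hf_h(B_h)$, summing over $h$ gives (a).

For (b) we may assume $|x|\le\theta_k\le\tau_D$. Round each nonzero $x_i$ up to a multiple of $\tau_0$. This gives sets of slices $O_h\subseteq\A_h$ with $\sum_h|O_h|\le|x|+\eta\theta_k$. Every slice of $O_h\setminus B_h$ was examined and rejected, so $\hat f_h(B_h\cup O_h)\le\hat g_h+|O_h|/\theta_k$. By (E2) and \eqref{eq:select},
\[
f_h(B_h\cup O_h)\le\omega\,(\hat g_h+|O_h|/\theta_k).
\]
An instance solved by $x$ is counted in $f_h(B_h\cup O_h)$ for the smallest $h$ such that $B_h\cup O_h$ solves it. Summing over $h$ gives (b).
\end{proof}

\subsection{Bounding the guess}

Fix any schedule $S^*$ with path $x^*$, $\fail(S^*)\le\delta/2$ and $c^*=\cost(S^*)<\infty$. Let $X=\min\{T_{S^*}(J),|S^*|\}$ and $q(v)=\inf\{t\ge0:\Pr(X>t)\le v\}$. The function $q$ is nonincreasing, and for $0<v<1$,
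\begin{equation}\label{eq:quantile}
\kappa_0\le q(v)\le c^*/v,\qquad \int_0^1q=c^*,\qquad
\Pr\big(x^*(q(v))\text{ does not solve }J\big)\le\max\{v,\delta/2\}.
\end{equation}
In the last inequality the bound is $v$ if $q(v)<|S^*|$, and $\delta/2$ if $q(v)=|S^*|$.

\begin{lemma}\label{lem:guess}
On $E$, every phase satisfies $\theta_k\le2(1+15\eta)\,q(u_k/2)$.
\end{lemma}
\begin{proof}
This holds for $\theta_1=\kappa_0$. The right-hand side does not decrease with $k$, so it is enough to consider a phase $k$ that raises $\theta$. Let $t=q(u_k/2)$. By \eqref{eq:test} and \eqref{eq:quantile}, $x^*(t)$ fails with $\Gamma$-probability at most $u_k/(2(1-4\eta))\le(\frac12+3\eta)u_k$. It therefore succeeds with $\Gamma_k$-probability at least $\frac12-3\eta$. Since $\hat g<\eta$, Lemma~\ref{lem:batch}(b) gives $\frac12-3\eta\le\omega(2\eta+t/\theta_k)$, and so $t/\theta_k\ge\frac12-6\eta$. As $\eta\le1/100$,
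\[
\theta_{k+1}\le\frac{2(1+\eta)}{1-12\eta}\,t\le2(1+15\eta)\,q(u_{k+1}/2).\qedhere
\]
\end{proof}

\subsection{Correctness and runtime}

The next proof is the histogram argument of \citet{feige2004}, written with quantiles.

\begin{lemma}\label{lem:cost}
On $E$, every phase satisfies $\cost(S_k)\le(4+\eps)c^*$.
\end{lemma}
\begin{proof}
The batch of phase $k$ is reached with probability $u_k$, and $u_kg=u_k-u_{k+1}$. By Lemmas~\ref{lem:batch}(a) and~\ref{lem:guess},
\[
\cost(S_{k+1})-\cost(S_k)\le u_k|B|\le\omega\theta_k(u_k-u_{k+1})
\le2\omega(1+15\eta)\int_{u_{k+1}}^{u_k}q(v/2)\,dv .
\]
The integrals sum to at most $\int_0^1q(v/2)\,dv\le2c^*$, and $4\omega(1+15\eta)\le4+\eps$.
\end{proof}

\begin{theorem}\label{thm:four}
With probability at least $1-\zeta$, \LAS returns a list of slices $S$ with $\fail(S)\le\delta$ and $\cost(S)\le(4+\eps)\opt_{\delta/2}$ in time
\[
\tO\Big(\opt_{\delta/2}\,\frac{n}{\eps^4\delta}\Big).
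\]
\end{theorem}
\begin{proof}
Assume $E$. In a phase that calls \Batch we have $u_k\ge0.96\,\delta$, so $\theta_k\le7c^*/\delta$ by Lemma~\ref{lem:guess} and \eqref{eq:quantile}. Such a phase either multiplies $\theta$ by $1+\eta$ or, by Lemma~\ref{lem:batch}(a), has $u_{k+1}\le(1-\eta/\omega)u_k$. The algorithm therefore stops after $O(\eta^{-1}\log(7c^*/(\delta\kappa_0)))$ phases. Its output satisfies $\fail(S)\le\delta$ by \eqref{eq:test} and $\cost(S)\le(4+\eps)c^*$ by Lemma~\ref{lem:cost}.

Since $u_k|S_k|\le\cost(S_k)\le5c^*$ and $|B|\le\omega\theta_k$, all lists built have length $O(c^*/\delta)$. By (E3), computing $\hat u$ takes time $O(\ell c^*/(\eta^2\delta))$. Collecting $\J_h$ and running $B$ on it takes time $O(b_hc^*/\delta)$, and $\sum_hb_h=O(n\ell/\eta^3)$. Running all configurations on $\J_h$ takes time at most $nb_h\tau_h=O(n\ell\theta_k/\eta^2)$. One phase thus takes time $O(c^*n\ell D/(\eta^3\delta))$.

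The event $E$ does not depend on $S^*$, so we can let $c^*$ tend to $\opt_{\delta/2}$.
\end{proof}

The computation between runs is polynomial. The output never resumes a run, although it competes with schedules that do.

\section{Improving the Approximation Ratio}
\label{sec:improve}

To reach the ratio $1+\eps$ we minimize the empirical cost over a finite family of schedules. Done directly, this uses about $n/\delta$ instances and runs all configurations on each for about $\opt/\delta$, for a total of order $\opt\cdot n^2/\delta^2$. We save a factor $1/\delta$ by running the output of \LAS slowly alongside every candidate. This supplies a timeout for each instance that is valid for all candidates and is small on average. As before, $\eps\in(0,1]$ and $\eta=\eps/100$.

\begin{lemma}\label{lem:net}
For $H\ge2\kappa_0$ there is a family $\C_H$ of schedules of length at most $H$, independent of $\Gamma$ and $R$, with $\log|\C_H|=O(n\eta^{-1}\log(n/\eta)\log(H/\kappa_0))$ and the following property. For every $S$ with $\kappa_0\le|S|\le H/2$, some $S'\in\C_H$ has $\fail(S')\le\fail(S)$ and $\cost(S')\le(1+\eta)^2\cost(S)$.
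\end{lemma}
\begin{proof}
Let $t_r=\kappa_0(1+\eta)^r$, for $r$ from $0$ to the first index with $t_r\ge|S|$. Round each coordinate of $x(\min\{t_r,|S|\})$ up to a multiple of $\eta t_r/n$, and call the result $y^r$. There are at most $(n/\eta+2)^n$ possibilities for each $y^r$. The coordinatewise maximum $\bar y^r$ of $y^0,\dots,y^r$ has size at most $(1+\eta)t_r$. Let $S'$ move at unit speed along the segments through $0,\bar y^0,\bar y^1,\dots$. Then $|S'|\le(1+\eta)^2|S|\le H$. Since $T_S\ge\kappa_0$, also $T_{S'}\le(1+\eta)^2T_S$. Take $\C_H$ to be the set of all $S'$ obtained in this way.
\end{proof}

Run \LAS with precision $1$ and error probability $\zeta/2$, and call its output $S_0$, with path $x^0$. For a schedule $S$ with path $x$, let $S^+$ have length $(1+\eta)|S|$ and allocation $x(t)+x^0(\min\{\eta t,|S_0|\})$ at time $(1+\eta)t$. Define
\[
V_S=\min\{T_S,T_{S_0}/\eta\},\qquad \tilde c(S)=\E\min\{V_S,|S|\},\qquad \tilde u(S)=\Pr(V_S>|S|).
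\]
For $S$ of finite length,
\begin{equation}\label{eq:hedge}
\frac{\cost(S^+)}{1+\eta}\le\tilde c(S)\le\cost(S),\qquad \fail(S^+)\le\tilde u(S)\le\fail(S).
\end{equation}

The algorithm now proceeds in phases $k=1,2,\dots$, with $\theta=2^{k-1}\kappa_0$, $H=4\theta/\delta$ and $z=\log(12|\C_H|k(k+1)/\zeta)$.
\begin{enumerate}
\item Draw $b=\lceil8z/(\eta^2\delta)\rceil$ instances. On each instance $j$, run $S_0$ for time at most $\eta H$. Then run every configuration with timeout $W(j)=\min\{T_{S_0}(j)/\eta,H\}$.
\item For all $S\in\C_H$, these runs determine $\min\{V_S(j),|S|\}$ and whether $V_S(j)>|S|$. Form the empirical means $\hat c(S)$ and $\hat u(S)$ that estimate $\tilde c(S)$ and $\tilde u(S)$.
\item Let $\hat S$ minimize $\hat c$ subject to $\hat u\le3\delta/4$. If $\hat S$ exists and $\hat c(\hat S)\le\theta$, return $\hat S^+$.
\end{enumerate}

\begin{theorem}\label{thm:one}
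With probability at least $1-\zeta$, this algorithm returns a schedule with failure probability at most $\delta$ and cost at most $(1+\eps)\opt_{\delta/2}$ in time
\[
\tO\Big(\opt_{\delta/2}\,\frac{n^2}{\eps^4\delta}\Big).
\]
\end{theorem}
\begin{proof}
Write $o=\opt_{\delta/2}$. By Lemma~\ref{lem:bernstein} and a union bound, with probability at least $1-\zeta$ the conclusion of Theorem~\ref{thm:four} holds for $S_0$, and in every phase, for all $S\in\C_H$,
\[
|\hat c(S)-\tilde c(S)|\le\eta(\tilde c(S)+\theta),\quad
|\hat u(S)-\tilde u(S)|\le\eta(\tilde u(S)+\delta),\quad
\sum_jW(j)\le2b\,\E W+2Hz .
\]
Suppose that $\theta>o$, and take any $S^*$ with $\fail(S^*)\le\delta/2$ and cost $c^*\le\theta$. By \eqref{eq:quantile}, stopping $S^*$ at time $q(\delta/2)\le H/2$ keeps its failure probability at most $\delta/2$. Lemma~\ref{lem:net} and \eqref{eq:hedge} then give $S'\in\C_H$ with $\hat u(S')\le3\delta/4$ and $\hat c(S')\le(1+\eta)^3c^*+\eta\theta$. Hence
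\begin{equation}\label{eq:erm}
\hat c(\hat S)\le(1+\eta)^3o+\eta\theta .
\end{equation}
The algorithm therefore stops once $\theta\ge2o$, so $\theta\le4o$ throughout. If it stops with $\theta\le o$, then \eqref{eq:erm} holds by the stopping rule. In either case,
\[
\cost(\hat S^+)\le\omega\big((1+\eta)^3+8\eta\big)o\le(1+\eps)o,\qquad
\fail(\hat S^+)\le\frac{3/4+\eta}{1-\eta}\,\delta\le\delta .
\]
Finally, $\E W\le\cost(S_0)/\eta+\delta H=O(o/\eta)$. A phase takes time at most $(n+1)\sum_jW(j)=O(o\,nz/(\eta^3\delta))$. Here $z=\tO(n/\eta)$, and there are $O(\log(4o/\kappa_0))$ phases.
\end{proof}

Quadratic time is not needed merely to get below $4$. The following result is proved in Appendix~\ref{app:between}.

\begin{theorem}\label{thm:between}
Fix an integer $L\ge2$ and $\eps,\delta\in(0,1)$. There is a configurator that, with probability at least $1-\zeta$, returns a $(4-1/L+\eps,\delta)$-optimal schedule in time $\tO(\opt\cdot n^{1+1/L})$. The hidden constant depends on $L$, $\eps$ and $\delta$.
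\end{theorem}

Both algorithms of this section use exponential computation between solver runs, as the NP-hardness of ratios below $4$ suggests they must.

\section{Lower Bounds}
\label{sec:lower}

We say that a ratio $\alpha\ge1$ \emph{requires} $g(n)$ if there are constants $c,\delta_0,n_0>0$ with the following property. For all $n\ge n_0$, all $\delta\le\delta_0$ and every configurator, there is a problem with $n$ configurations on which, with probability at least $3/4$, the configurator either exceeds time $c\,g(n)\,\opt/\delta$ or does not return an $(\alpha,\delta)$-optimal schedule. All problems below have $\opt/\kappa_0=O(n)$, so the logarithms hidden in our upper bounds stay small on them.

\begin{lemma}\label{lem:linear}
Every ratio $\alpha$ requires $n$.
\end{lemma}
\begin{proof}
With probability $1-2\delta$, all configurations finish in time $\kappa_0=\delta$. Otherwise only a fixed secret configuration finishes, in time $1$. Then $\opt\le3\delta$, and an $(\alpha,\delta)$-optimal schedule must give the secret configuration one unit of time by time $3\alpha/2$. Choose the secret uniformly. A configurator sees the same answers for every secret until it has run the secret configuration for one unit on some instance. Within time $n/8$ it therefore succeeds with probability at most $1/8+3\alpha/(2n)$, which is at most $1/4$ for large $n$.
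\end{proof}

\subsection{From covering problems to schedules}

In a \emph{covering problem}, each configuration $i$ has a known price $r_i$, and $R(i,j)\in\{r_i,\infty\}$. A run, resumed or not, gives no information until it has lasted $r_i$. We may thus assume that the configurator makes \emph{probes}: it pays $r_i$ and learns whether $i$ solves $j$. For a set $F$ of configurations, let $\price(F)=\sum_{i\in F}r_i$, and let $\fail(F)$ be the probability that no member of $F$ solves a random instance. The problem is \emph{perfect} if some $F$ has $\price(F)=1$ and $\fail(F)=0$.

We describe diminishing returns by finitely many widths $w_s>0$ and rates $a_s>0$ with $\sum_sw_sa_s\le1$. Informally, $w_s$ units of price can be spent at a return of $a_s$ per unit. Put
\[
\varphi(\lambda)=\sum_sw_s\min\{a_s,\lambda\},\qquad \sigma=\sum_sw_s\sqrt{a_s}.
\]
Call a set $A$ of configurations \emph{$\xi$-poor} if
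\[
\fail(F)+\lambda\price(F)\ge\varphi(\lambda)-\xi\qquad\text{for all }F\subseteq A\text{ and }\lambda\ge0 .
\]

\begin{definition}
For each large $n$, consider a random perfect covering problem with a fixed set of at most $n$ configurations and fixed prices in $[1/n,1]$. This family is \emph{$(\B,\varphi)$-hard} if the following holds for all constants $H,\xi>0$ and all sufficiently large $n$. Whenever an algorithm spends at most $\B(n)$ on probes and outputs a set of price at most $H$, that set is $\xi$-poor with probability at least $3/4$.
\end{definition}

The next lemma uses scaled copies of a covering problem, an idea of \citet{feige2004}.

\begin{lemma}\label{lem:amplify}
If a $(\B,\varphi)$-hard family exists with $\B(n)=\Theta(n^a)$, then every $\alpha\in[1,\sigma^2)$ requires $n^a$.
\end{lemma}
\begin{proof}
Let $M$ be a large constant, $\delta\le1/(2M)$ and $p=M\delta$. Take the covering problem of index $\lfloor(n-1)/M\rfloor$. For $k=1,\dots,M$, an instance of the new problem is, with probability $p/k^2$, an instance of the covering problem with label $k$. Configuration $(k,i)$ behaves as $i$ on label $k$ and solves nothing else. The remaining probability goes to a trivial instance, which one extra configuration solves in time $\kappa_0=\min\{p,1/n\}$. Add useless configurations to make $n$ in total. Running the extra configuration and then the perfect sets for $k=1,2,\dots,M$ shows that
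\[
\opt\le\kappa_0+p\sum_{k\le M}1/k\le p\,(2+\log M)=O(\delta).
\]

A configurator for the new problem can be simulated on the covering problem at no greater cost. Stop the simulation, with empty output, if the configurator is about to exceed time $\B(\lfloor(n-1)/M\rfloor)=\Omega(n^a\opt/\delta)$. If it returns $S$, output the set $A$ of those $i$ for which some $(k,i)$ receives time $r_i$ in $S$ by time $M$. Then $\price(A)\le M$, so $A$ is $\frac1{2M}$-poor with probability at least $3/4$. We show that $S$ is then not $(\alpha,\delta)$-optimal. Averaging over the random problem will finish the proof.

Let $t\le\min\{M,|S|\}$. The configurations completed by time $t$ for label $k$ form a set $F_k\subseteq A$, and $\sum_k\price(F_k)\le t$. Using poorness with $\lambda k^2$ in place of $\lambda$,
\[
\frac{\Pr(T_S>t)}{p}\ge\sum_{k\le M}\frac{\fail(F_k)}{k^2}
\ge\sum_sw_s\sum_{k\le M}\min\Big\{\frac{a_s}{k^2},\lambda\Big\}-\lambda t-\frac1M .
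\]
Since $\int_0^\infty\min\{a_s/y^2,\lambda\}\,dy=2\sqrt{a_s\lambda}$ and the integrand is nonincreasing, the inner sum is at least $2\sqrt{a_s\lambda}-\lambda-a_s/M$. Let $w=\sum_sw_s$ and choose $\sqrt\lambda=\sigma/(t+w)$. Then
\[
\Pr(T_S>t)\ge p\Big(\frac{\sigma^2}{t+w}-\frac2M\Big).
\]
As $\sigma\ge1$, the right-hand side is at least $2\delta$ for $t\le M/4-w$. So $\fail(S)\le\delta$ forces $|S|>M/4-w$, and integration gives
\[
\cost(S)\ge p\Big(\sigma^2\log\frac{M}{4w}-\frac12\Big).
\]
For large $M$ this exceeds $\alpha p(2+\log M)\ge\alpha\,\opt$.
\end{proof}

\subsection{Every ratio below four}

We hide a perfect cover in $L$ levels of configurations with very different prices. Each level, taken alone, looks like a random set system. The contrast between a partition and independent sets is the one behind the partition systems of \citet{feige1998}. What hides the partition here is the cost of measurement: relating a cheap level to a more expensive one takes more instances than the expensive level can be run on.

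Fix $L\ge2$ and $0<\gamma<\gamma'<1/(3(2^{L-1}-1))$. Let $I$ and $Q$ be large integer constants, with $Q$ a multiple of $L$ and $Q>2I$. For $l=1,\dots,L$, put
\[
e_l=(2^{l-1}-1)\gamma',\qquad m_l=\lceil n^{2e_l}\rceil,\qquad q_l=\lfloor n/(LQm_l)\rfloor .
\]
Thus $e_l<1/3$, and $e_l=\gamma'+2e_{l-1}$ for $l\ge2$. Level $l$ has $q_l$ \emph{groups}. A group $g$ of level $l$ consists of configurations $(g,c,a)$ with $c\in[m_l]$ and $a\in[Q]$, each of price $1/(Lm_l)$. An instance assigns to $g$ a \emph{cell} $C_g\in[m_l]$ and a \emph{mask} $V_g\subseteq[Q]$ of size $Q/L$. Configuration $(g,c,a)$ solves the instance if $C_g=c$ and $a\in V_g$.

The random problem is specified by a \emph{special} group $g_l$ and a key $s_l:[m_l]\to[Q]$ for each level, all uniform and independent. To draw an instance, choose $y\in[L]$, all cells, and the masks of all ordinary groups uniformly and independently. Then, independently for each $l$, choose $V_{g_l}$ uniformly subject to
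\[
s_l(C_{g_l})\in V_{g_l}\quad\Longleftrightarrow\quad y=l .
\]
The configurations $(g_l,c,s_l(c))$, $c\in[m_l]$, have total price $1/L$ and solve exactly the instances with $y=l$. So the problem is perfect.

Let $\rho=1-Q/(L(Q-I))$. Define $\varphi$ by $w_s=1/L$ and $a_s=\rho^s$ for $0\le s<I$. Since $1-\rho\ge1/L$, we have $\sum_sw_sa_s\le1$.

\begin{lemma}\label{lem:poor}
If the members of $A$ in special groups have total price at most $\xi/L$, then $A$ is $\xi$-poor.
\end{lemma}
\begin{proof}
The cell of a configuration matches the instance with probability $L$ times its price. The special members of $A$ therefore solve at most a $\xi$ fraction of the instances, and it suffices to show $\fail(F)+\lambda\price(F)\ge\varphi(\lambda)$ when $F$ has only ordinary members.

Let $K$ be the number of members of $F$ whose cell matches, so that $\E K=L\price(F)$. Given the cells, if $K\le I$, all of them fail with probability at least $\rho^K=(1-\rho)\sum_{s\ge K}\rho^s$. For every $K$, the conditional failure probability is thus at least $\frac1L\sum_{K\le s<I}\rho^s$. Hence
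\[
\fail(F)+\lambda\price(F)\ge\frac1L\,\E\Big[\sum_{K\le s<I}\rho^s+\lambda K\Big]\ge\varphi(\lambda).\qedhere
\]
\end{proof}

Consider an algorithm with budget $\B=n^{1+\gamma}$. It probes at most $n^3$ instances, which we may take to be the first $n^3$ drawn. We give it more informative answers. A probe of $(g,c,a)$ on $j$ reports whether $C_g(j)=c$. If so, we say that $g$ is \emph{hit} on $j$, and the whole mask $V_g(j)$ is revealed. Let $J_l$ be the set of instances on which $g_l$ is hit, and let $J_{<l}=J_1\cup\dots\cup J_{l-1}$. Call an execution \emph{quiet} if, for every $l$, the cells $C_{g_l}(j)$, $j\in J_{<l}$, are distinct.

We compare the real experiment with a \emph{null} experiment. In it the special groups are drawn as before, but all masks are uniform and independent.

\begin{lemma}\label{lem:quiet}
Given the algorithm's coins, all cells, and the special groups, every quiet execution has the same probability in the two experiments.
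\end{lemma}
\begin{proof}
A fixed execution determines the sets $J_l$, and it occurs exactly when the masks it reveals take specified values. Ordinary masks are uniform and independent of everything else. It thus suffices to show, for fixed sets $J_l$ with the distinctness property, that the masks $V_{g_l}(j)$, $j\in J_l$, are uniform and independent given the revealed masks of lower levels.

Condition on those masks, on the keys of lower levels, and on $y(j)$ for $j\in J_{<l}$. The key $s_l$ and the other values $y(j)$ remain uniform and independent. For $j\in J_l\setminus J_{<l}$, the event $y(j)=l$ has probability $1/L$, which is also the probability that a uniform mask contains a given element. These masks are therefore uniform and independent even given $s_l$ and the other masks of $g_l$. For $j\in J_l\cap J_{<l}$, the masks use distinct entries of $s_l$, so they are independent. Each has a law that is invariant under permutations of $[Q]$, and so is uniform.
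\end{proof}

\begin{lemma}\label{lem:null}
In the null experiment, the execution is quiet with probability $1-o(1)$, uniformly over algorithms.
\end{lemma}
\begin{proof}
We first bound the number of pairs $(g,j)$ that are hit. Consider a pair of level $l$ that has not been hit yet. While it has received fewer than $m_l/2$ probes, the next probe hits with conditional probability at most $2/m_l$, which is $2L$ times its price. A pair that has received at least $m_l/2$ probes has used at least $1/(2L)$ of the budget. The expected number of pairs hit is thus at most $4L\B$.

In the null experiment the special groups are independent of the cells and of the execution. Hence, for $l\ge2$,
\[
\E|J_{<l}|\le\sum_{l'<l}4L\B/q_{l'}=O(n^{\gamma+2e_{l-1}}).
\]
By Markov's inequality, $|J_{<l}|\le h_l:=n^{e_l}/\log n$ with probability $1-o(1)$.

The algorithm can deliberately choose instances that share a cell in some groups, so we need a statement about all sets of instances. For a fixed set of at most $h_l$ instances, a group of level $l$ has a repeated cell with probability at most $h_l^2/m_l\le1/\log^2n$, independently over groups. By Hoeffding's inequality, the fraction of such groups exceeds $2/\log n$ with probability at most $\exp(-2q_l/\log^2n)$. There are $\exp(O(n^{e_l}))$ sets to consider, while $q_l=\Theta(n^{1-2e_l})$ and $e_l<1/3$. With probability $1-o(1)$, the fraction is therefore at most $2/\log n$ for all these sets at once. Finally, $g_l$ is uniform and independent of the cells and of $J_{<l}$. So it has a repeated cell on $J_{<l}$ with probability $o(1)$.
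\end{proof}

\begin{theorem}\label{thm:threshold}
Let $L\ge2$ be an integer, and suppose that
\[
1\le\alpha<\Big(1+\sqrt{1-1/L}\Big)^2\qquad\text{and}\qquad 0<\gamma<\frac1{3(2^{L-1}-1)} .
\]
Then $\alpha$ requires $n^{1+\gamma}$. In particular, every $\alpha<4$ requires $n^{1+\gamma}$ for some $\gamma>0$, and every $\alpha\le2.91$ requires $n^{1+\gamma}$ for all $\gamma<1/3$.
\end{theorem}
\begin{proof}
Let an algorithm with budget $n^{1+\gamma}$ output a set $A$ of price at most $H$. In the null experiment, the expected price of the special members of $A$ is at most $H/\min_lq_l=o(1)$. By Lemma~\ref{lem:null}, with probability $1-o(1)$ the execution is quiet and this price is at most $\xi/L$. By Lemma~\ref{lem:quiet}, that event has the same probability in the real experiment. Lemma~\ref{lem:poor} now shows that the family is $(n^{1+\gamma},\varphi)$-hard.

As $Q\to\infty$ and then $I\to\infty$,
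\[
\sigma=\frac1L\sum_{s<I}\rho^{s/2}\longrightarrow\frac{1/L}{1-\sqrt{1-1/L}}=1+\sqrt{1-1/L}.
\]
Choose $I$ and $Q$ with $\sigma^2>\alpha$ and apply Lemma~\ref{lem:amplify}.
\end{proof}

\subsection{Ratios close to one}

For the quadratic bound, each of $\Theta(n)$ expensive configurations encodes a system of linear equations. Cheap configurations can complete it to a perfect cover if its system is satisfiable. Recognizing a satisfiable system takes $\Omega(n)$ probes, by the argument that \citet{bogdanov2002} introduced in property testing.

\begin{lemma}\label{lem:forms}
There is a constant $\mu>0$ such that, for all large $m$, there are $N=20000\,m$ linear forms in $m$ variables over $\mathbb F_2$, each a sum of three distinct variables, such that every set of at most $\mu m$ of them is linearly independent.
\end{lemma}
\begin{proof}
Choose the triples uniformly and independently. If $t\ge2$ forms sum to zero, they involve at most $3t/2$ variables. For $t\le m/2$, the probability that some $t$ forms do so is at most
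\[
\binom Nt\binom m{\lfloor3t/2\rfloor}\Big(\frac{3t}{2m}\Big)^{3t}\le\big(C\sqrt{t/m}\big)^t
\]
for a constant $C\ge1$. If $C\sqrt\mu\le1/2$, the sum over $2\le t\le\mu m$ is less than $1$.
\end{proof}

Take $m=\lfloor n/200000\rfloor$ and fix such forms, discarding unused variables. Each form $e$ has nine instances: $e$ itself, the pair $(e,*,0),(e,*,1)$, and a pair $(e,v,0),(e,v,1)$ for each of its three variables $v$. Let $\Gamma$ be uniform on these $9N$ instances. We identify a configuration with the set it solves, and its price is the probability of that set. The configurations are
\begin{align*}
X_{v,b}&=\{(e,v,b):e\ni v\} && \text{for each variable $v$ and bit $b$},\\
Y_{e,a}&=\{e\}\cup\{(e,v,1+a_v):v\in e\}\cup\{(e,*,1+\textstyle\sum_va_v)\} && \text{for each $e$ and $a\in\mathbb F_2^{\,e}$},\\
Z_i&=\{(e,*,b^i_e):e\text{ a form}\} && \text{for }i=1,\dots,N.
\end{align*}
There are at most $10N\le n$ of them, and all prices lie in $[1/n,1]$. Only the vectors $b^i\in\mathbb F_2^N$ are random. Choose an index $i^*$ and an assignment $z^*$ uniformly, and let $b^{i^*}$ list the values of the forms at $z^*$. The other $b^i$ are uniform and independent. The sets $Z_{i^*}$, $X_{v,z^*_v}$ and $Y_{e,z^*|_e}$ partition the instances, so the problem is perfect.

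Call $i$ \emph{far} if every assignment $z$ violates at least $0.495N$ of the equations $\sum_{v\in e}z_v=b^i_e$. By Hoeffding's inequality, all $i\ne i^*$ are far except with probability $N2^me^{-m}=o(1)$. Define $\varphi$ by $(w_0,a_0)=(0.89,1)$ and $(w_1,a_1)=(0.22,\frac12)$.

\begin{lemma}\label{lem:defect}
If $i$ is far for every $Z_i\in A$, then $A$ is $0$-poor.
\end{lemma}
\begin{proof}
Let $F\subseteq A$. An instance solved by $t$ members of $F$ has \emph{multiplicity} $t$ and \emph{defect} $|t-1|$. The mean defect equals $\price(F)-1+2\fail(F)$. Let $\Delta_e$ be the total defect of the nine instances of $e$. We claim that $\sum_e\Delta_e\ge0.99N$.

Suppose $F$ contains $\nu$ sets $Z_i$ and $y_e$ sets $Y_{e,a}$. The instance $e$ and the pair $(e,*,\cdot)$ show that
\[
\Delta_e\ge|y_e-1|+|y_e+\nu-2|\ge|\nu-1| .
\]
This proves the claim unless $\nu=1$. In that case let $Z_i\in F$. Set $z_v=b$ if $F$ contains $X_{v,b}$ but not $X_{v,1+b}$. Call the other variables \emph{free}, and set them by independent fair coins.

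Suppose $\Delta_e\le1$. Then $y_e=1$; let $Y_{e,a}\in F$. The pair $(e,*,\cdot)$ and the pair of each non-free variable have total multiplicity $2$. Each of these pairs has defect $0$ or $2$, and hence $0$. This means that $\sum_va_v=b^i_e$, and that $a_v=z_v$ for non-free $v\in e$. The pair of a free variable has odd total multiplicity and thus positive defect. So if $\Delta_e=0$, equation $e$ is satisfied. If $\Delta_e=1$, it has a free variable and is satisfied with probability $1/2$. For every value of $\Delta_e$, equation $e$ is therefore violated with probability at most $\Delta_e/2$. As $i$ is far, the claim follows.

The mean defect is thus at least $0.11$. Writing $P=\price(F)$, we get
\[
\fail(F)\ge\max\{1-P,\ (1.11-P)/2,\ 0\}.
\]
The right-hand side plus $\lambda P$ is minimized at one of $P=0,\ 0.89,\ 1.11$. Its values there are $1$, $0.11+0.89\lambda$ and $1.11\lambda$, and each is at least $\varphi(\lambda)$.
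\end{proof}

\begin{theorem}\label{thm:quadratic}
Every $\alpha\in[1,1.09]$ requires $n^2$.
\end{theorem}
\begin{proof}
Let $\B=\mu mN/72=\Theta(n^2)$, and allow the algorithm to see which instances it has drawn. A probe of $Z_i$ costs $1/9$ and reads at most one bit of $b^i$. Other probes reveal nothing new. In a null experiment where $b^{i^*}$ is uniform too, the execution is independent of $i^*$. There the algorithm reads more than $\mu m$ bits of $b^{i^*}$ with probability at most $9\B/(\mu mN)=1/8$. An output of price at most $H$ contains $Z_{i^*}$ with probability at most $9H/N$.

By Lemma~\ref{lem:forms}, any set of at most $\mu m$ bits of $b^{i^*}$ is uniform in the real experiment as well. Given $i^*$, an execution that reads at most that many has the same probability in both experiments. So with probability at least $7/8-o(1)$, the real output omits $Z_{i^*}$ and all other indices are far. By Lemma~\ref{lem:defect}, the family is $(\B,\varphi)$-hard. Since $\sigma^2=(0.89+0.22/\sqrt2)^2>1.093$, Lemma~\ref{lem:amplify} applies.
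\end{proof}

\section{Conclusions and Future Work}
\label{sec:conc}

Up to logarithmic factors, the solver time needed to select one configuration also suffices to come within any fixed factor above $4$ of the best schedule. No factor below $4$ can be guaranteed in near-linear time, and coming within nine percent of the optimum takes quadratic time. For ratios above $4$ and ratios near $1$, our bounds are tight in both $n$ and $\delta$. The lower bounds use a list of slices as their benchmark, so the threshold at $4$ is the same whether or not runs can be resumed.

We have not determined the exponent of $n$ for $1.09<\alpha<4$. Theorems~\ref{thm:between} and~\ref{thm:threshold} show that it lies strictly between $1$ and $2$ when $3.5<\alpha<4$, and that it tends to $1$ as $\alpha\to4$, but the rates they give are far apart. We also do not know whether the factor $\eps^{-4}$ can be reduced to the $\eps^{-2}$ known for single configurations. Our bounds are for the worst case, and the algorithms have not been evaluated experimentally. Problem-dependent stopping rules would be a natural first step toward doing so.

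\appendix

\section{Bernstein Bound}
\label{app:bernstein}

\begin{lemma}\label{lem:bernstein}
Let $\bar X$ be the mean of $b$ i.i.d.\ random variables in $[0,H]$ with expectation $\mu$. For $\eta\in(0,1]$ and $z>0$, with probability at least $1-2e^{-z}$,
\[
|\bar X-\mu|\le\eta\mu+\frac{2Hz}{\eta b}.
\]
\end{lemma}
\begin{proof}
The variance of each variable is at most $H\mu$. Bernstein's inequality bounds the deviation by $\sqrt{2H\mu z/b}+2Hz/(3b)$, and the first term is at most $\eta\mu+Hz/(2\eta b)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:between}}
\label{app:between}

We split a competing schedule into $L$ parts according to how much time each configuration receives. All candidates for one part can be compared in time about $n^{1+1/L}$. We then superimpose a constant number of such parts at different speeds. Comparing with a slowed copy of the optimum is related to the local search analysis of \citet{munagala2005}.

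\paragraph{Parameters.}
Let $\eta=\eps/100$, $H=\lceil10/(\eta\delta)\rceil$, $\rho=1-1/L$ and $r=1-1/(2L)$. Define $f_0=\eta$ and $f_{k+1}=\rho f_k+(\rho r)^k/L$, so that $f_k=O(\rho^k)$. Choose $I\ge1$ with $f_IH\le\eta$, and then $\xi\le\eta/(4I)$ with $1/\xi$ an integer. All of these are constants. We first describe one phase, with guess $\theta$ and error probability $\zeta'$, in time units where $\theta=1$.

\paragraph{Layers.}
A \emph{layer of type} $l\in[L]$ is a nondecreasing function $y$ from $[0,H]$ to allocations of size at most $2H$ with the following properties. It is constant on each interval $[m\xi,(m+1)\xi)$, where the last interval includes $H$. It uses at most $n^{l/L}$ configurations. Its entries are multiples of $\xi/n$ and are at most $2Hn^{-(l-1)/L}$. There are $\exp(O(n^{l/L}\log(2n)))$ layers of type $l$. The \emph{profile} of a layer is the function $|y(t)|$ rounded up to a multiple of $\xi$. There are $O(1)$ profiles.

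A \emph{stack} is a list of layers, with sum $Y$ and sum of profiles $P$. Let $V(j)$ be the first $t$ at which $Y(t)$ solves $j$, or $H$ if there is none. Put $F=\E V$ and $C=\E P(V)$. The schedule that moves at unit speed through the successive values of $Y$ has cost at most $C$ and failure probability at most $F/H$.

\paragraph{The search.}
We build a tree of stacks of depth $I$, with the empty stack at the root. A node with $k+1$ layers still to be added has one child for each feasible pair of a type and a profile. That child adds the layer of this type and profile that minimizes the empirical value of $\rho^kC+f_kF$ for the enlarged stack.

For type $l$ we use $O(n^{l/L}\log(2n/\zeta'))$ fresh instances. On each, we run every $i$ with timeout $Y_i(H)+2Hn^{-(l-1)/L}$. This takes time $O(n^{1-(l-1)/L})$ per instance and determines $V$ for all candidates. By Hoeffding's inequality, all empirical values in the tree are accurate to within $\xi$ with probability at least $1-\zeta'/2$. The tree has constant size, so building it takes time $O(n^{1+1/L}\log(2n/\zeta'))$.

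\begin{lemma}\label{lem:tree}
Suppose that the empirical values are accurate, and let $S^*$ have $\fail(S^*)=0$ and cost $c^*\le1$. Then some leaf satisfies $C+\eta F\le(4-1/L)c^*+4\eta$.
\end{lemma}
\begin{proof}
Extend the path $x^*$ of $S^*$ to be constant after its end. Put configuration $i$ in class $l<L$ if $Hn^{-l/L}<x_i^*(H)\le Hn^{-(l-1)/L}$, and put the remaining configurations in class $L$. Class $l$ has at most $n^{l/L}$ members. On $[m\xi,(m+1)\xi)$, define $y_{k,l}$ by restricting $x^*(r^k(m+1)\xi)$ to class $l$ and rounding up to multiples of $\xi/n$. This is a layer of type $l$. On class $l$, $y_{k,l}(t)$ dominates $x^*(r^kt)$. The average over $l$ of the profiles at $t$ is at most $(r^kt+(L+2)\xi)/L\le r^kt/L+2\xi$.

Let $U_s=\min\{H,r^{-s}T_{S^*}\}$, and for a stack let $G_s=\E P(U_s)$. Add $y_{k,l}$ to a stack, with $l$ uniform, and mark the new quantities with primes. Always $V'(j)\le V(j)$. If $l$ is the class of a configuration with which $S^*$ first solves $j$, then $V'(j)\le U_k(j)$. Averaging over $l$ gives
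\begin{align*}
\E_lF'&\le\rho F+r^{-k}c^*/L,\\
\E_lC'&\le\rho C+G_k/L+r^kF/L+2\xi,\\
\E_lG_s'&\le G_s+r^{k-s}c^*/L+2\xi .
\end{align*}
Define the potential $\Phi_k=\rho^kC+f_kF+\frac1L\sum_{s<k}\rho^sG_s$. Since $\rho^k+\frac1L\sum_{s<k}\rho^s=1$, these inequalities give
\[
\E_l\Phi_k'\le\Phi_{k+1}+d_kc^*+2\xi,\qquad
d_k=\frac{f_kr^{-k}}L+\frac1{L^2}\sum_{s<k}\rho^sr^{k-s}.
\]
Some $y_{k,l}$ does at least as well as this average. The child with the same type and profile has the same values $G_s'$, so its potential is larger by at most $2\xi$. The root has $\Phi_I=f_IH\le\eta$. Following these children, we reach a leaf with
\[
C+\eta F=\Phi_0\le\eta+4I\xi+c^*\sum_{k\ge0}d_k .
\]
The recurrence for $f_k$ gives $\sum_kf_kr^{-k}=(1+\eta r)/(r-\rho)=2L(1+\eta r)$. The second terms of the $d_k$ sum to $r/(L^2(1-\rho)(1-r))=2r$. Hence $\sum_kd_k\le4-1/L+2\eta$, which proves the lemma.
\end{proof}

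\paragraph{Choosing a leaf and a guess.}
We return to the original time units. Phase $p=1,2,\dots$ uses $\theta=2^{p-1}\kappa_0$ and $\zeta'=\zeta/(p(p+1))$. After building the tree, we estimate the cost of the schedule of each leaf to within $\eta\theta$, and its failure probability to within $\delta/4$. To do so we run each configuration up to its final allocation on $O(\log(2/\zeta'))$ fresh instances. This succeeds with probability at least $1-\zeta'/2$ and takes time $O(\theta\log(2/\zeta'))$. Among the leaves with estimated failure probability at most $3\delta/4$, we select one of least estimated cost. We return it if that estimate is at most $\theta$.

With probability at least $1-\zeta$, all estimates in all phases are accurate. The output then fails with probability at most $\delta$. If $\theta>\opt$, Lemma~\ref{lem:tree} provides a leaf with failure probability at most $5/(\eta H)\le\delta/2$, and the selected estimate is at most
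\[
(4-1/L)\opt+5\eta\theta .
\]
The algorithm thus stops once $\theta\ge5\,\opt$, so $\theta\le10\,\opt$ throughout. If it stops with $\theta\le\opt$, the displayed bound holds by the stopping rule. The output therefore has cost at most $(4-1/L+60\eta)\opt$. Summing the time over the phases gives $\tO(\opt\cdot n^{1+1/L})$. \qed

\end{document}
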